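\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheoremstyle{mystl}{3pt}{3pt}{\normalfont}{\parindent}{\itshape}{:}{5pt}{\thmname{#1} \thmnumber{#2}}
\theoremstyle{mystl}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{cllry}{Corollary}

\begin{document}
\title{Static Observer-based Event-triggering for a Class of Reaction-Diffusion PDEs: Absence of Zeno Behavior and the Sharp Order of the Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observer-based event triggers are usually protected against Zeno behavior by a dynamic variable, an offset, or a timer. This paper shows that none of these is needed for the backstepping output feedback of Rathnayake, Diagne, Espitia, and Karafyllis. The plant is a 1-D reaction-diffusion PDE with constant coefficients, an anticollocated boundary sensor, and Robin actuation with a sufficiently large Robin coefficient. The observer is started any positive time before the actuator. From then on, the input is updated when the holding error exceeds a fixed multiple of the current norm of the estimate. We prove that every $L^2$ initial condition leads to a positive dwell-time, and that the loop is globally exponentially stable for an explicit range of thresholds. Among initial conditions with at least half of their energy in the first $n$ modes, the worst dwell-time has the exact order $n^{-4}\ln^3 n$ as $n\to\infty$. In contrast, every modal truncation of sufficiently high order has Zeno solutions. The proof rests on a reflection identity, by which the estimate at a single instant determines the estimation error.
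\end{abstract}

\section{Introduction}
In event-triggered control (ETC), the input is held constant until a monitored condition calls for an update. The simplest condition is the static relative rule of \cite{tabuada}, which compares the holding error with a multiple of the current norm of the state. For linear ODEs under full-state feedback, this rule has a minimal dwell-time and therefore no \textit{Zeno behavior}.

Under output feedback, the threshold has to be computed from the output or from an estimate. These signals can pass through zero while the true state does not, and events can then accumulate \cite{donkers,borgers}. The usual remedies are an offset in the threshold \cite{donkers}, an enforced waiting time after each event \cite{abdelrahim}, and a dynamic variable in the sense of \cite{girard}.

For PDEs, static rules have been analyzed under full-state information. The authors of \cite{ekk} obtain a uniform dwell-time for a reaction-diffusion equation, with a threshold that contains both the current and the last sampled norm. In \cite{kbt}, Zeno behavior is excluded for a damped wave equation by bounding its energy from below. For parabolic PDEs with boundary sensing and boundary actuation, the first observer-based design is that of Rathnayake, Diagne, Espitia, and Karafyllis \cite{rdek}. Its threshold is a dynamic variable $-m(t)>0$, which yields a dwell-time independent of the initial conditions. Such a variable is retained in the collocated \cite{rdk}, periodic and self-triggered \cite{rd}, and performance-barrier \cite{rdck} designs that followed. The recent abstract theory of \cite{baloul}, for bounded input and output operators, also assumes a strictly positive internal variable, and \cite[Remark 1.1]{baloul} points out that the static rule can break down where the estimate vanishes.

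This paper asks whether the loop of \cite{rdek} needs $m(t)$ in order to avoid Zeno behavior. It does not, for a reason that has no finite-dimensional counterpart. The plant state is analytic and even about the sensed end. The observer violates this symmetry through its output injection, and the odd part of the estimate turns out to determine the whole estimation error. Consequently, the estimate cannot vanish at a positive time unless the true state vanishes too. For the plant and controller of \cite{rdek}, under Assumption \ref{ass1} and with the actuator switched on at any time $t_0>0$, the contributions are as follows:
\begin{itemize}
\item The static rule has a positive dwell-time for every initial condition in $L^2$ and every threshold $\sigma>0$. It gives global exponential stability for $\sigma$ below an explicit bound. To our knowledge, this is the first such result for observer-based ETC of a PDE with a purely relative, memoryless threshold.
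\item The worst dwell-time over initial conditions with frequency number at most $n$ (Definition \ref{defN}) is bounded above and below by multiples of $n^{-4}\ln^3n$ for large $n$. Thus it is not uniform over $L^2$, unlike that of \cite{rdek}. It is uniform over nonnegative initial states when the observer starts from zero. For initial errors outside a hyperplane, it is uniform after finitely many events.
\item The same rule has Zeno solutions for every modal truncation of the loop of sufficiently high order.
\end{itemize}

Several tools are borrowed. Lemma \ref{lemgap} is a spectral gap argument of the kind used for inertial manifolds \cite{fst}. Inequality \eqref{obs} is modeled on spectral inequalities \cite{lr} and on their derivation from analytic propagation of smallness \cite{aewz}. The extremal example uses Chebyshev rational functions \cite{be}, and the stability proof is a small-gain argument as in \cite{ekk}.

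Section II recalls the control design. Section III introduces the static trigger and develops the estimates. Section IV contains the main results, Section V treats finite-dimensional approximations, and Section VI concludes.

\textit{Notation:} $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$, and $u[t]=u(\cdot,t)$. The modified Bessel functions of the first kind are $I_0,I_1$, the imaginary unit is $\mathrm{i}$, and $G_s(z)=(4\pi s)^{-1/2}e^{-z^2/(4s)}$. Unless stated otherwise, the positive constants $c,C$ and the integer $n_*$ depend only on the parameters $\lambda,q,\sigma$. The constants may change from line to line, and $n_*$ is enlarged finitely many times.

\section{Observer-Based Backstepping Control and Its Modal Form}
Let us consider the plant
\begin{equation}\label{plant}
u_t=u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=v(t),
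\end{equation}
for $x\in(0,1)$, with input $v(t)$ and measurement $u(0,t)$. A diffusion coefficient $\varepsilon>0$ is reduced to one by replacing $t$ with $\varepsilon t$ and $\lambda$ with $\lambda/\varepsilon$. The following assumption is in force throughout.

\begin{ass}\label{ass1}
$\lambda>0$ and $r:=q-\lambda/2>0$.
\end{ass}

We recall the design from \cite[Propositions 1 and 2, Section II-A]{rdek}. That paper assumes $r>1/2$, but the computations behind the formulas below do not use this. Let $P$ be the unique smooth solution \cite{sk} of
\begin{equation}\label{Ppde}
P_{xx}-P_{yy}=-\lambda P,\qquad P_x(1,y)=-qP(1,y),\qquad P(x,x)=\tfrac{\lambda}{2}(x-1),
\end{equation}
on $0\le y\le x\le1$, and let $p_1(x)=P_y(x,0)$. With the output error $\eta(t)=u(0,t)-\hat u(0,t)$, the observer is
\begin{equation}\label{observer}
\hat u_t=\hat u_{xx}+\lambda\hat u+p_1(x)\eta(t),\qquad \hat u_x(0,t)=-\tfrac{\lambda}{2}\eta(t),\qquad \hat u_x(1,t)+q\hat u(1,t)=v(t).
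\end{equation}
The boundedly invertible transformation
\begin{equation}\label{Ptr}
u-\hat u=\mathcal P\tilde w,\qquad (\mathcal P\tilde w)(x,t)=\tilde w(x,t)-\int_0^xP(x,y)\tilde w(y,t)\,dy,
\end{equation}
gives $\eta(t)=\tilde w(0,t)$ and
\begin{equation}\label{errt}
\tilde w_t=\tilde w_{xx},\qquad \tilde w_x(0,t)=0,\qquad \tilde w_x(1,t)+q\tilde w(1,t)=0.
\end{equation}
Let $f(\theta)=I_1(\sqrt{\lambda\theta})/\sqrt{\lambda\theta}$ and $K(x,y)=-\lambda xf(x^2-y^2)$. The continuous-time control law is
\begin{equation}\label{law}
U(t)=\langle k,\hat u[t]\rangle,\qquad k(y)=rK(1,y)+K_x(1,y).
\end{equation}
The boundedly invertible transformation $\hat w=\mathcal K\hat u:=\hat u-\int_0^xK(x,y)\hat u(y,t)dy$ leads to
\begin{equation}\label{target}
\hat w_t=\hat w_{xx}+g(x)\eta(t),\qquad \hat w_x(0,t)=-\tfrac{\lambda}{2}\eta(t),\qquad \hat w_x(1,t)+r\hat w(1,t)=d(t),
\end{equation}
where $g$ is a fixed smooth function and $d(t)=v(t)-U(t)$ is the input holding error. For piecewise constant $v$ and $u[0],\hat u[0]\in L^2(0,1)$, there is a unique solution that is continuous in $L^2(0,1)$ and classical between the jumps of $v$ \cite[Proposition 4]{rdek}.

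\subsection{Modal Form}
Let $\mu_i\in((i-1)\pi,(i-\frac12)\pi)$, $i\ge1$, be the roots of $\mu\tan\mu=q$. The normalized positive multiples $\phi_i$ of $\cos(\mu_ix)$ form an orthonormal basis, and $1\le\phi_i(0)\le\sqrt2$. We write $u_i,\hat u_i,\tilde w_i,k_i$ for coefficients in this basis and $\Pi_n$ for the projection onto the first $n$ modes. With $\alpha_i=\mu_i^2-\lambda$ and $b_i=\langle p_1,\phi_i\rangle+\frac\lambda2\phi_i(0)$, integration by parts gives
\begin{equation}\label{modal}
\dot u_i=-\alpha_iu_i+\phi_i(1)v,\qquad \dot{\tilde w}_i=-\mu_i^2\tilde w_i,\qquad \dot{\hat u}_i=-\alpha_i\hat u_i+\phi_i(1)v+b_i\eta,
\end{equation}
as well as $|k_i|\le Ci^{-2}$. The sequence $b_i$ is bounded.

\begin{prop}\label{propker}
The kernel $P$ extends to an entire function on $\mathbb C^2$, and $\Gamma:=\sum_{i\ge1}k_ib_i<0$.
\end{prop}
\textit{Proof:} See Appendix A.

We describe the loop by the pair $X[t]=(u[t],\tilde w[t])$, on which $\Pi_n$ acts componentwise. Its norm $\Vert X[t]\Vert=(\Vert u[t]\Vert^2+\Vert\tilde w[t]\Vert^2)^{1/2}$ is equivalent to $\Vert u[t]\Vert+\Vert\hat u[t]\Vert$.

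\begin{dfn}\label{defN}
The \textit{frequency number} $N$ of a nonzero initial condition is the smallest integer such that $\Vert\Pi_NX[0]\Vert^2\ge\frac12\Vert X[0]\Vert^2$.
\end{dfn}

This number is finite for all nonzero $L^2$ data and does not depend on their amplitude.

\section{Static Event-triggered Boundary Control}

\begin{dfn}\label{deftrig}
Let $\sigma>0$ and $t_0>0$. The static event-triggered strategy has two components.
\begin{enumerate}
\item (The control action) $v(t)=0$ on $[0,t_0)$, and $v(t)=U(t_j)$ on $[t_j,t_{j+1})$ for $j\ge0$.
\item (The event-trigger) Along the solution with the input held at $U(t_j)$,
\begin{equation}\label{trig}
t_{j+1}=\inf\big\{t>t_j:\ |U(t_j)-U(t)|>\sigma\Vert\hat w[t]\Vert\big\}.
\end{equation}
If the set is empty, then $t_{j+1}=\infty$ and there are no further events.
\end{enumerate}
\end{dfn}

The zero initial condition produces the zero solution and no event after $t_0$, so we disregard it. Since $|d|\le\sigma\Vert\hat w\Vert$ between events, the input satisfies
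\begin{equation}\label{adm}
|v(s)|\le\gamma\Vert\hat u[s]\Vert,\qquad \gamma=\Vert k\Vert+\sigma\Vert\mathcal K\Vert,
\end{equation}
where $\Vert\mathcal K\Vert$ is the operator norm. We call a solution of \eqref{plant}, \eqref{observer} \textit{admissible on} $[0,t]$ if $X[0]\ne0$ and $v$ is piecewise constant and satisfies \eqref{adm} for $0\le s<t$. The lemmas below use no other property of the trigger.

Let $\kappa_n=(n-\frac14)^2\pi^2$. For a scalar or vector signal $Z$ on $[a,t]$, define
\begin{equation}
\Vert Z\Vert_{n,a}=\sup_{a\le s\le t}e^{-\kappa_n(t-s)}\Vert Z[s]\Vert .
\end{equation}

\begin{lem}\label{lemgap}
Let $n\ge n_*$ and $0<a<t$. Every solution admissible on $[0,t]$ satisfies
\begin{align}
\tfrac{24}{25}\Vert X\Vert_{n,0}&\le\Vert X[t]\Vert+e^{-\kappa_nt}\Vert(I-\Pi_n)X[0]\Vert,\label{gap1}\\
\Vert\hat u\Vert_{n,a}&\le2\Vert\hat u[t]\Vert+2e^{-\kappa_n(t-a)}\Vert\hat u[a]\Vert+Cn^{-1}\Vert\eta\Vert_{n,a}.\label{gap2}
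\end{align}
If also $n\ge N$, then
\begin{equation}\label{growth}
\Vert X[t-s]\Vert\le4e^{\kappa_ns}\Vert X[t]\Vert,\qquad 0\le s\le t.
\end{equation}
\end{lem}

\textit{Proof:} The location of the roots gives $|\mu_i-\sqrt{\kappa_n}|\ge\frac\pi8(1+|i-n|)$. For large $n$, both $\mu_i^2$ and $\alpha_i$ therefore lie below $\kappa_n$ if $i\le n$ and above $\kappa_n$ if $i>n$. Moreover, $|\alpha_i-\kappa_n|\ge cn(1+|i-n|)$, so that
\begin{equation}\label{gapsum}
\Big(\sum_{i\ge1}(\alpha_i-\kappa_n)^{-2}\Big)^{1/2}\le Cn^{-1}.
\end{equation}
Suppose that $\dot Z_i=-\alpha_iZ_i+F_i$ on $[a,t]$, where $a\ge0$ and $|F_i(s)|\le F(s)$ for all $i$. Integrating backward from $t$ if $i\le n$, and forward from $a$ if $i>n$, we obtain
\begin{equation}
e^{-\kappa_n(t-s)}|Z_i(s)|\le\frac{\Vert F\Vert_{n,a}}{|\alpha_i-\kappa_n|}+
\begin{cases}|Z_i(t)|,&i\le n,\\ e^{-\kappa_n(t-a)}|Z_i(a)|,&i>n.\end{cases}
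\end{equation}
The coefficients $\tilde w_i$ obey the same bound with $F=0$. By \eqref{modal} and \eqref{adm}, we may take $F=C\Vert X[s]\Vert$ for $u$, and $F=C(\Vert\hat u[s]\Vert+|\eta(s)|)$ for $\hat u$. We now take $\ell^2$ norms, use \eqref{gapsum}, and absorb the terms $Cn^{-1}\Vert X\Vert_{n,0}$ and $Cn^{-1}\Vert\hat u\Vert_{n,a}$ for large $n$. This proves \eqref{gap1} and \eqref{gap2}. If $n\ge N$, the last term of \eqref{gap1} is at most $2^{-1/2}\Vert X\Vert_{n,0}$. Since $\frac{24}{25}-2^{-1/2}>\frac14$, \eqref{growth} follows. \qed

The next lemma contains the reflection identity.

\begin{lem}\label{lemref}
Consider a solution admissible on $[0,t]$ that satisfies \eqref{growth} for some $n\ge\max\{n_*,2/t\}$. Then $\tilde w[t]$ extends to an even entire function $W$, and the restriction of $\hat u[t]$ to $[0,\frac14)$ extends to a holomorphic function $H$ on $|z|<\frac14$. On their domains,
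\begin{equation}\label{crude}
|W(z)|\le e^{Cn(1+|z|^2)}\Vert X[t]\Vert,\qquad |H(z)|\le e^{Cn}\Vert X[t]\Vert .
\end{equation}
Furthermore,
\begin{equation}\label{refl}
\max_{|z|\le\rho}|W(z)|\le\frac C\rho\max_{|z|\le2\rho}|H(z)|,\qquad 0<\rho\le\tfrac1{16}.
\end{equation}
\end{lem}

\textit{Proof:} By \eqref{growth}, $\Vert X[t-s]\Vert\le e^{Cn}\Vert X[t]\Vert$ for $0\le s\le1/n$. Let
$W(z)=\sum_i\tilde w_i(t-\frac1n)e^{-\mu_i^2/n}\phi_i(z)$.
The first bound in \eqref{crude} follows from $|\phi_i(z)|\le\sqrt2e^{\mu_i|z|}$, from $\mu_i|z|\le\mu_i^2/(2n)+n|z|^2/2$, and from the Cauchy-Schwarz inequality.

Because $u_x(0,\cdot)=0$, the function $\bar u(x,s)=e^{\lambda(t-s)}u(|x|,s)$ solves the heat equation for $|x|<1$. Let $\chi$ be a smooth even cutoff, supported in $(-1,1)$ and equal to one on $[-\frac34,\frac34]$. Duhamel's formula for $\chi\bar u$ gives, for $|x|<\frac14$,
\begin{equation}
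\begin{split}
\bar u(x,t)={}&\int G_{1/n}(x-y)\chi(y)\bar u(y,t-\tfrac1n)\,dy\\
&+\int_0^{1/n}\!\!\int\big(G_s(x-y)\chi''(y)-2G_s'(x-y)\chi'(y)\big)\bar u(y,t-s)\,dy\,ds.
\end{split}
\end{equation}
Replace $x$ by a complex $z$ with $|z|<\frac14$. The first kernel is bounded by $C\sqrt n\,e^{n/64}$. The second is bounded uniformly in $s$, because $\operatorname{Re}(z-y)^2\ge\frac3{16}$ for $|y|\ge\frac34$. Hence $u[t]$ has an even holomorphic extension $V$ to this disc, with $|V|\le e^{Cn}\Vert X[t]\Vert$. By \eqref{Ptr} and Proposition \ref{propker}, the function
\[
H(z)=V(z)-W(z)+\int_0^zP(z,y)W(y)\,dy
\]
extends $\hat u[t]$ and satisfies \eqref{crude}.

Since $V$ and $W$ are even, the plant state disappears from the odd part of $H$:
\begin{equation}\label{odd}
H(z)-H(-z)=\int_0^zS(z,y)W(y)\,dy,\qquad S(z,y)=P(z,y)+P(-z,-y).
\end{equation}
From \eqref{Ppde}, $S(z,z)=-\lambda$. Differentiating \eqref{odd}, we find
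\begin{equation}
\lambda W(z)=-H'(z)-H'(-z)+\int_0^zS_z(z,y)W(y)\,dy.
\end{equation}
Gronwall's inequality along rays gives $\max_{|z|\le\rho}|W|\le C\max_{|z|\le\rho}|H'|$, and Cauchy's estimate gives \eqref{refl}. \qed

\begin{lem}\label{lemprop}
Let $H$ be holomorphic with $|H|\le M$ on $|z|<\frac14$, and let $\Vert H\Vert_{L^2(0,1/8)}\le\delta$, where $0<\delta\le M$. With $\ell=1+\lceil\log_2(M/\delta)\rceil$,
\begin{equation}\label{prop}
|H(z)|\le7\ell\,\delta\,e^{6\ell\sqrt{|z|}},\qquad |z|\le\tfrac18.
\end{equation}
\end{lem}
\textit{Proof:} See Appendix B.

We can now bound the true state and the past of the loop by the present norm of the estimate.

\begin{lem}\label{lemmain}
Under the hypotheses of Lemma \ref{lemref}, the number $\delta=\Vert\hat u[t]\Vert$ is positive and
\begin{equation}\label{obs}
\Vert X[t]\Vert\le e^{Cn}\delta .
\end{equation}
Moreover, there is a constant $C_0$ such that, for all integers $l\in[n^{3/2},n^2]$ and all $s\in[0,t-\frac1n]$,
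\begin{equation}\label{harnack}
|\eta(t-s)|+l\,\Vert\hat u[t-s]\Vert\le Cn^3\exp\big(C_0n^2/l+\kappa_ls\big)\,\delta .
\end{equation}
\end{lem}

\textit{Proof:} By \eqref{growth}, $X[t]\ne0$. If $\delta=0$, then $H\equiv0$, and $W\equiv0$ by \eqref{refl}. Then \eqref{Ptr} gives $X[t]=0$, a contradiction. Thus $\delta>0$.

By \eqref{crude}, we can fix $C_1$ so that $M=e^{C_1n}\Vert X[t]\Vert$ bounds $\delta$, $|H|$ on $|z|<\frac14$, and $|W|$ on $|z|\le2$. On $|z|\le\frac1{400}$, Lemma \ref{lemprop} gives
\[
|H|\le7\ell e^{0.3\ell}\delta\le C2^{\ell/2}\delta\le C\sqrt{M\delta}.
\]
By \eqref{refl}, $|W|\le C\sqrt{M\delta}$ on $|z|\le\frac1{800}$. Hadamard's three-circle theorem then yields $|W|\le CM(\delta/M)^\theta$ on $|z|\le1$, with an absolute constant $\theta\in(0,1)$. Using \eqref{Ptr}, we get
\[
e^{-C_1n}M=\Vert X[t]\Vert\le\delta+C\Vert\tilde w[t]\Vert\le CM(\delta/M)^\theta .
\]
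Therefore $M\le e^{Cn}\delta$, which proves \eqref{obs}.

It follows that $\ell\le Cn$ in \eqref{prop}. For $|z|\le\frac1{16}$, we combine \eqref{prop} with \eqref{refl} for $\rho=\max\{|z|,n^{-2}\}$. For $|z|>\frac1{16}$, we combine \eqref{crude} with \eqref{obs}. In both cases,
\begin{equation}\label{Wfine}
|W(z)|\le Cn^3\delta\exp\big(C_2n(\sqrt{|z|}+|z|^2)\big).
\end{equation}
Since $\int_{\mathbb R}G_s(y)\cosh(\mu y)dy=e^{\mu^2s}$, termwise integration, which converges absolutely for $0<s<t$, gives
\begin{equation}\label{back}
\eta(t-s)=\int_{\mathbb R}G_s(y)W(\mathrm iy)\,dy .
\end{equation}
If $s\le1/(16C_2n)$, then $C_2ny^2\le y^2/(16s)$. Young's inequality gives $C_2n\sqrt{|y|}\le y^2/(16s)+C(n^4s)^{1/3}$. So \eqref{Wfine} and \eqref{back} imply $|\eta(t-s)|\le Cn^3\delta\exp(C(n^4s)^{1/3})$. If instead $1/(16C_2n)<s\le t-\frac1n$, then \eqref{modal}, \eqref{growth}, and \eqref{obs} imply
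\[
|\eta(t-s)|\le Cn^{1/4}\Vert\tilde w[t-s-\tfrac1n]\Vert\le e^{Cn+\kappa_ns}\delta\le e^{Cn^2s}\delta .
\]
As $\kappa_l\ge cl^2\ge cn^3$, for large $n$ the two bounds give
\begin{equation}\label{etal}
\Vert\eta\Vert_{l,1/n}\le Cn^3\delta\,\sup_{s\ge0}\exp\big(C(n^4s)^{1/3}-\tfrac12\kappa_ls\big)\le Cn^3e^{C_0n^2/l}\delta .
\end{equation}
Finally, we apply \eqref{gap2} with $l$ in place of $n$ and $a=1/n$. Since $t-a\ge1/n$, \eqref{growth} and \eqref{obs} bound its middle term by $Ce^{Cn-(\kappa_l-\kappa_n)/n}\delta$, which is at most $\delta$ for large $n$. Thus $l\Vert\hat u\Vert_{l,1/n}\le3l\delta+C\Vert\eta\Vert_{l,1/n}$. Together with \eqref{etal} and $l\le n^2$, this is \eqref{harnack}. \qed

\section{Main Results}

\begin{thme}\label{thm1}
Let Assumption \ref{ass1} hold and let $\sigma>0$. There exist $c>0$ and $n_*$, depending only on $\lambda,q,\sigma$, with the following property. For every $t_0>0$, every nonzero initial condition in $L^2(0,1)\times L^2(0,1)$ with frequency number $N$, and every integer $n\ge\max\{N,n_*,2/t_0\}$, all events in Definition \ref{deftrig} satisfy
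\begin{equation}\label{dwell}
t_{j+1}-t_j\ge c\,\frac{\ln^3n}{n^4}.
\end{equation}
\end{thme}

\textit{Proof:} Suppose that $t_0<\dots<t_j$ have been constructed and that $t=t_{j+1}$ is finite. Let $h=t-t_j$ and $\delta=\Vert\hat u[t]\Vert$. The solution is admissible on $[0,t]$, and \eqref{growth} holds by Lemma \ref{lemgap}. From here on, we use only these two facts and $t_j\ge2/n$.

By Lemma \ref{lemmain}, $\delta>0$. By \eqref{trig} and continuity,
\begin{equation}\label{low}
|U(t)-U(t_j)|\ge\sigma\Vert\hat w[t]\Vert\ge c\delta,
\end{equation}
so $h>0$. If $h\le1$, then $\sum_ik_i^2(1-e^{-\alpha_ih})^2\le C\sum_i\min\{i^{-4},h^2\}\le Ch^{3/2}$. Since also $\sum_i|k_i|<\infty$, the variation of constants formula for \eqref{modal} and the bound \eqref{adm} give
\begin{equation}\label{up}
|U(t)-U(t_j)|\le Ch^{3/4}\sup_{[t_j,t]}\Vert\hat u\Vert+Ch\sup_{[t_j,t]}|\eta| .
\end{equation}
Let us choose $l=\lceil4C_0n^2/\ln n\rceil$. For large $n$, it lies in $[n^{3/2},n^2]$, and $e^{C_0n^2/l}\le n^{1/4}$. Suppose that $\kappa_lh\le\frac14\ln n$. Then $h\le Cn^{-4}\ln^3n\le1$, and \eqref{harnack} gives $|\eta|\le Cn^{7/2}\delta$ and $\Vert\hat u\Vert\le Cn^2\delta$ on $[t_j,t]$. From \eqref{low} and \eqref{up},
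\[
c\le C\big(n^{-1}\ln^{9/4}n+n^{-1/2}\ln^3n\big),
\]
which is false for large $n$. Therefore $h>\ln n/(4\kappa_l)$, which is \eqref{dwell}. \qed

\begin{cllry}\label{cor1}
Under Assumption \ref{ass1}, for all $\sigma,t_0>0$ and $u[0],\hat u[0]\in L^2(0,1)$, the closed loop has a unique solution on $[0,\infty)$ and no Zeno behavior. In addition:
\begin{enumerate}
\item If $\tilde w_1(0)\ne0$, then all but finitely many inter-event times are bounded below by a positive constant that depends only on $\lambda,q,\sigma$.
\item If $\hat u[0]=0$ and $u[0]\ge0$, then all inter-event times are bounded below by a positive constant that depends only on $\lambda,q,\sigma,t_0$.
\end{enumerate}
\end{cllry}

\textit{Proof:} By Theorem \ref{thm1}, the construction from one event to the next covers $[0,\infty)$.

1) Since $\kappa_{n_*}>\mu_1^2$, all large $t$ satisfy $e^{-\kappa_{n_*}t}\Vert X[0]\Vert\le e^{-\mu_1^2t}|\tilde w_1(0)|\le\Vert X[t]\Vert$. For such $t$, \eqref{gap1} gives \eqref{growth} with $n=n_*$. The proof of Theorem \ref{thm1} then applies with $n=n_*$ to all large $j$.

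2) Here $\tilde w[0]=\mathcal P^{-1}u[0]$, and $\mathcal P^{-1}-I$ has a bounded kernel. Every coefficient of $X[0]$ is therefore at most $C\Vert u[0]\Vert_{L^1}$ in modulus, while $u_1(0)\ge\cos(\mu_1)\Vert u[0]\Vert_{L^1}$. As $v=0$ on $[0,t_0)$, \eqref{modal} bounds the frequency number of $X[t_0/2]$ in terms of $\lambda,q,t_0$. We apply Theorem \ref{thm1} with the time origin moved to $t_0/2$. \qed

\begin{thme}\label{thm2}
Let Assumption \ref{ass1} hold, let $0<\sigma<r$ and $t_0>0$, and let $\nu_1\in(0,\pi/2)$ solve $\nu_1\tan\nu_1=r$. For every $\omega\in(0,(1-\sigma/r)\nu_1^2)$, there is $M_\omega$, independent of the initial condition, such that the closed loop satisfies
\begin{equation}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert\le M_\omega e^{-\omega t}\big(\Vert u[0]\Vert+\Vert\hat u[0]\Vert\big),\qquad t\ge0 .
\end{equation}
\end{thme}

\textit{Proof:} In this proof, constants may also depend on $t_0$ and $\omega$. Let $\nu_i,\psi_i$ be defined like $\mu_i,\phi_i$, with $r$ in place of $q$. By \eqref{target}, the coefficients $\hat w_i=\langle\hat w,\psi_i\rangle$ satisfy
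\[
\dot{\hat w}_i=-\nu_i^2\hat w_i+\psi_i(1)d+g_i\eta,
\]
with a bounded sequence $g_i$. We have $\Vert X[t]\Vert\le C\Vert X[0]\Vert$ for $t\le t_0$. For $t\ge t_0$, we have $\Vert\tilde w[t]\Vert+|\eta(t)|\le Ce^{-\mu_1^2t}\Vert X[0]\Vert$, where $\mu_1^2>\nu_1^2>\omega$. Let $E(t)=\sup_{t_0\le s\le t}e^{\omega s}\Vert\hat w[s]\Vert$. Since $|d|\le\sigma\Vert\hat w\Vert$, variation of constants gives
\[
E(t)\le C\Vert X[0]\Vert+\sigma\Big(\sum_i\frac{\psi_i^2(1)}{(\nu_i^2-\omega)^2}\Big)^{1/2}E(t).
\]
From $\nu_i^2\langle1,\psi_i\rangle=r\psi_i(1)$ and Parseval's identity, $\sum_i\psi_i^2(1)\nu_i^{-4}=r^{-2}$. The coefficient of $E(t)$ on the right is thus at most $(\sigma/r)(1-\omega/\nu_1^2)^{-1}<1$. Hence $E(t)\le C\Vert X[0]\Vert$. The claim follows because $\mathcal K$ and $\mathcal P$ are boundedly invertible. \qed

Neither the power nor the logarithmic factor in \eqref{dwell} can be improved.

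\begin{thme}\label{thm3}
Let Assumption \ref{ass1} hold and let $\sigma>0$. There exist $C$ and $n_*$, depending only on $\lambda,q,\sigma$, such that for every $t_0>0$ and every integer $n\ge n_*$, some nonzero initial condition with $\Pi_nX[0]=X[0]$, and hence with $N\le n$, gives
\begin{equation}
t_1-t_0\le C\,\frac{\ln^3n}{n^4}.
\end{equation}
\end{thme}

\textit{Proof:} We construct a zero-input solution whose estimate is small at time zero and whose control signal $U$ is large just before.

\textit{Step 1 (A small estimate).} Let $\Lambda=\alpha_{n+1}$ and $a_i=(\Lambda-\mu_i^2)^{1/2}$ for $2\le i\le n$. For large $n$, we have $0<a_i\le4n$ and $\sum_ia_i\ge cn^2$. Define
\begin{equation}
B(\xi)=\prod_{i=2}^n\frac{\xi+a_i}{\xi-a_i},\qquad R(\zeta)=\frac{B(\xi)+B(-\xi)}{2(\zeta-\mu_1^2)},\qquad \xi^2=\Lambda-\zeta .
\end{equation}
The numerator of $R$ is even in $\xi$, so $R$ is a real rational function of $\zeta$. It vanishes at infinity and has only simple poles, among $\mu_1^2,\dots,\mu_n^2$. Thus $R(\zeta)=\sum_{i\le n}\beta_i/(\zeta-\mu_i^2)$ with real $\beta_i$, not all zero. For real $\zeta\ge\Lambda$, the number $\xi$ is imaginary, so $|B(\pm\xi)|=1$ and $|R(\zeta)|\le1/(\zeta-\mu_1^2)$.

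Let $X^\circ=(u^\circ,\tilde w^\circ)$ be the zero-input solution with
\[
\tilde w^\circ(x,t)=\sum_{i\le n}\beta_ie^{-\mu_i^2t}\cos(\mu_ix),\qquad u^\circ[0]=\Pi_n\mathcal P\tilde w^\circ[0].
\]
It involves only the first $n$ modes and is defined for all $t\in\mathbb R$. Let $\hat u^\circ,\eta^\circ,U^\circ$ be the associated signals. By \eqref{Ptr}, $\hat u_i^\circ(0)=0$ for $i\le n$. For $i>n$, the function $\hat u_i^\circ$ is a combination of $e^{-\mu_1^2t},\dots,e^{-\mu_n^2t}$, and comparing coefficients in \eqref{modal} gives $\hat u_i^\circ(0)=b_iR(\alpha_i)$. For large $n$, therefore,
\begin{equation}\label{small}
\Vert\hat u^\circ[0]\Vert^2\le C\sum_{i>n}i^{-4}\le1 .
\end{equation}

\textit{Step 2 (A large Laplace transform).} Let $l=\lceil n^2/(A\ln n)\rceil$, with $A>0$ to be chosen, and let $\zeta=2\kappa_l(1+\mathrm i)$. For the root $\xi$ with positive real part, $|\xi|$ is comparable to $l$, and $\arg\xi\to-3\pi/8$ as $n\to\infty$. Since $a_i/|\xi|\to0$ uniformly in $i$, for large $n$ we have
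\[
\ln|B(\xi)|=2\sum_i\operatorname{Re}\operatorname{artanh}(a_i/\xi)\ge\frac cl\sum_ia_i\ge c_1A\ln n,
\]
where $c_1>0$ does not depend on $A$. We fix $A=9/c_1$. As $B(-\xi)=1/B(\xi)$, it follows that $|R(\zeta)|\ge cn^9/|\zeta|$.

Let $Y(s)=U^\circ(-s)$. The reversed solution is a finite sum of exponentials with rates below $\Lambda<\operatorname{Re}\zeta$, and the Laplace transform of $\eta^\circ(-s)$ is $R$. From \eqref{modal},
\begin{equation}
\mathcal Y:=\int_0^\infty e^{-\zeta s}Y(s)\,ds=\sum_{i\ge1}k_i\,\frac{\hat u_i^\circ(0)-b_iR(\zeta)}{\zeta-\alpha_i}.
\end{equation}
We have $|\zeta/(\zeta-\alpha_i)|\le\sqrt2$, and this ratio without the modulus tends to one for each fixed $i$. By \eqref{small} and dominated convergence, $\zeta\mathcal Y=-(\Gamma+o(1))R(\zeta)+O(1)$ as $n\to\infty$. Since $\Gamma\ne0$ and $|\zeta|\le Cn^4$, we obtain $|\mathcal Y|\ge2$ for large $n$.

\textit{Step 3 (Localization in time).} We apply Lemmas \ref{lemgap} and \ref{lemmain} to $X^\circ$ on $[-T,0]$, where $T$ is arbitrarily large. This solution is admissible, with frequency number at most $n$. By \eqref{harnack} and \eqref{small}, there is a constant $C_3$ with $|Y(s)|\le n^{C_3}e^{\kappa_ls}$ for all $s\ge0$. Let
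\[
h=C_3\ln n/\kappa_l\le Cn^{-4}\ln^3n .
\]
Then $\int_h^\infty e^{-2\kappa_ls}|Y(s)|ds\le1$, and so $\int_0^h|Y(s)|ds\ge1$. Hence there is $s_*\in(0,h]$ with $|Y(s_*)|\ge1/h$.

\textit{Step 4 (The event).} We start the closed loop from $X[0]=X^\circ[-t_0-s_*]$, so that $U(t_0)=Y(s_*)$. Suppose that $t_1>t:=t_0+s_*$. By linearity,
\[
\hat u_i(t)=\hat u_i^\circ(0)+U(t_0)\phi_i(1)\int_0^{s_*}e^{-\alpha_is}ds .
\]
The integral is at most $C\min\{h,i^{-2}\}$. Using \eqref{small} and $1\le h|U(t_0)|$, we get $\Vert\hat u[t]\Vert\le Ch^{3/4}|U(t_0)|$. But \eqref{adm} gives $|U(t_0)|\le\gamma\Vert\hat u[t]\Vert$. These bounds are incompatible for large $n$, and so $t_1-t_0\le h$. \qed

\begin{rmk}
The exponent can be read from \eqref{prop}. An estimate generated by $n$ modes can concentrate in a layer of width $n^{-2}$ at the sensor, as a polynomial of degree $n$ can at an endpoint. The diffusion time of this layer is $n^{-4}$.
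\end{rmk}

\begin{rmk}
If $\hat u[0]\ne0$, Zeno behavior is excluded for $t_0=0$ as well. Indeed, $t_1>0$ by continuity, and the proof of Theorem \ref{thm1} gives \eqref{dwell} for $j\ge1$ and $n\ge\max\{N,n_*,2/t_1\}$.
\end{rmk}

\section{Finite-Dimensional Approximations}
Theorem \ref{thm1} gives a common dwell-time to all initial conditions with $\Pi_nX[0]=X[0]$. This is no longer true if the dynamics are truncated as well. Consider a finite-dimensional single-input single-output loop with estimate $\hat x$ and estimation error $\tilde x$:
\begin{equation}\label{ode}
\dot{\hat x}=\mathbf A\hat x+\mathbf Bv+\mathbf L\mathbf C\tilde x,\qquad \dot{\tilde x}=(\mathbf A-\mathbf L\mathbf C)\tilde x,\qquad U=\mathbf K\hat x .
\end{equation}
We apply Definition \ref{deftrig} with the threshold $\sigma|\hat x(t)|$, where $|\cdot|$ is any norm. The next statement adapts the phenomenon described in \cite{donkers,borgers} to this rule.

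\begin{prop}\label{propzeno}
If $\mathbf C\ne0$ and $\mathbf K\mathbf L\ne0$, then for all $\sigma,t_0>0$, some initial condition of \eqref{ode} produces infinitely many events in finite time.
\end{prop}
\textit{Proof:} See Appendix C.

The modal truncation of order $n$ of \eqref{plant}, \eqref{observer}, \eqref{law} is \eqref{ode} with
\[
\mathbf A=\operatorname{diag}(-\alpha_i),\quad \mathbf B=(\phi_i(1))^{\top},\quad \mathbf C=(\phi_i(0)),\quad \mathbf L=(b_i)^{\top},\quad \mathbf K=(k_i),\qquad i\le n,
\]
and $|\hat x|=\Vert\mathcal K\sum_{i\le n}\hat x_i\phi_i\Vert$. By Proposition \ref{propker}, $\mathbf K\mathbf L\to\Gamma<0$ as $n\to\infty$. Every truncation of sufficiently high order therefore has Zeno solutions, for every $\sigma>0$, although the PDE has none. In the PDE, the output injection keeps exciting the discarded modes, and these keep the threshold positive.

\section{Conclusion}
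For the anticollocated Robin loop of \cite{rdek}, with $q>\lambda/2$ and the observer started before the actuator, the static relative trigger is free of Zeno behavior. It is exponentially stabilizing for $\sigma<r$. What is lost by removing the dynamic variable is uniformity of the dwell-time over highly oscillatory data: at frequency number at most $n$, the worst dwell-time has order $n^{-4}\ln^3n$.

We have not evaluated the constants, and the analysis assumes an exact model and a noise-free measurement. Extensions to nonanalytic coefficients, and to Dirichlet or Neumann actuation, are left open.

\section*{Appendix A\\Proof of Proposition \ref{propker}}
The function $f$ is entire, has positive Taylor coefficients, and satisfies $f(0)=\frac12$. Let $\bar x=1-y$ and $\bar y=1-x$, so that $0\le\bar y\le\bar x\le1$. The function $\Phi=I_0(\sqrt{\lambda(\bar x^2-\bar y^2)})$ solves
\begin{equation}\label{KG}
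\Phi_{\bar x\bar x}-\Phi_{\bar y\bar y}=\lambda\Phi .
\end{equation}
So do $-\Phi_{\bar y}=\lambda\bar yf(\bar x^2-\bar y^2)$ and
\[
\Psi:=-\Phi_{\bar x\bar y}-\Phi_{\bar y\bar y}=\lambda f(\bar x^2-\bar y^2)+2\lambda\bar y(\bar x-\bar y)f'(\bar x^2-\bar y^2).
\]
Define
\[
J(\bar x,\bar y)=\int_0^{\bar x-\bar y}e^{-qs}\Psi(\bar x,\bar y+s)\,ds,\qquad Q=\lambda\bar yf(\bar x^2-\bar y^2)+J .
\]
Applying $\partial_{\bar x}+\partial_{\bar y}$ and then $\partial_{\bar x}-\partial_{\bar y}$ to $J$ produces the single boundary term $2e^{-q(\bar x-\bar y)}(\Psi_{\bar x}+\Psi_{\bar y})(\bar x,\bar x)$. It vanishes because $\Psi(\bar x,\bar x)=\lambda/2$ is constant. Hence $Q$ solves \eqref{KG}. Clearly $Q(\bar x,\bar x)=\lambda\bar x/2$. From $J_{\bar y}=qJ-\Psi$ and $\Psi(\bar x,0)=\lambda f(\bar x^2)$, we get $Q_{\bar y}(\bar x,0)=qQ(\bar x,0)$. Thus $P(x,y)=-Q(1-y,1-x)$ is the solution of \eqref{Ppde}, and it is entire.

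For $\bar x\ge\bar y\ge0$, the function $\Psi$ is nonnegative and nondecreasing in $\bar x$. So $Q$ is nondecreasing in $\bar x$, and $p_1(x)=Q_{\bar x}(1,1-x)\ge0$. Also,
\[
k(y)=-\lambda\big((r+1)f(1-y^2)+2f'(1-y^2)\big)<0,\qquad 0\le y\le1.
\]
The series $\sum_ik_i\phi_i$ converges uniformly to $k$. Therefore $\Gamma=\langle k,p_1\rangle+\frac\lambda2k(0)<0$. \qed

\section*{Appendix B\\Proof of Lemma \ref{lemprop}}
Let $H_\ell$ be the sum of the first $\ell$ terms of the Taylor series of $H$ at zero. By Cauchy's estimates, $|H-H_\ell|\le2^{1-\ell}M\le\delta$ on $|z|\le\frac18$. In particular, $\Vert H_\ell\Vert_{L^2(0,1/8)}\le2\delta$. The orthonormal Legendre polynomials of $(0,\frac18)$ are
\[
L_i(z)=\sqrt{8(2i+1)}\sum_{j=0}^i\frac{(i+j)!}{(i-j)!\,(j!)^2}(-8z)^j .
\]
For $i<\ell$, the inequality of arithmetic and geometric means gives $(i+j)!/(i-j)!\le(i+\frac12)^{2j}\le\ell^{2j}$. Since $\sum_ja^{2j}/(j!)^2\le e^{2a}$ for $a\ge0$, we obtain $|L_i(z)|\le\sqrt{8(2i+1)}\,e^{6\ell\sqrt{|z|}}$. Expanding $H_\ell$ in $L_0,\dots,L_{\ell-1}$ and using the Cauchy-Schwarz inequality, we find $|H_\ell(z)|\le2\sqrt8\,\ell\,\delta\,e^{6\ell\sqrt{|z|}}$. Adding the remainder gives \eqref{prop}. \qed

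\section*{Appendix C\\Proof of Proposition \ref{propzeno}}
Fix a vector $\tilde x_F$ with $\mathbf C\tilde x_F=1$. Fix $\epsilon>0$ with $3\epsilon<|\mathbf L|$ and $\epsilon\Vert\mathbf K\Vert<|\mathbf K\mathbf L|$, where $\Vert\mathbf K\Vert$ is the dual norm. Let $F=t_0+T$, with $T>0$ small, and let $\tilde x$ solve its equation with $\tilde x(F)=\tilde x_F$. Let $\mathcal S$ be the set of Lipschitz curves $\hat x$ on $[t_0,F]$ with $\hat x(F)=0$ and $|\dot{\hat x}-\mathbf L|\le\epsilon$ almost everywhere. This set is convex and compact in the uniform norm.

For $\hat x\in\mathcal S$, the function $\mathbf K\hat x$ is strictly monotone. The function $|\hat x|$ is strictly decreasing, because for $t<t+h\le F$,
\[
|\hat x(t+h)|\le\Big(1-\frac h{F-t}\Big)|\hat x(t)|+2\epsilon h\le|\hat x(t)|-(|\mathbf L|-3\epsilon)h .
\]
Given $t_j<F$, the function $|\mathbf K\hat x(t)-\mathbf K\hat x(t_j)|-\sigma|\hat x(t)|$ is thus strictly increasing on $[t_j,F]$, negative at $t_j$, and positive at $F$. Its unique zero $t_{j+1}\in(t_j,F)$ depends continuously on $\hat x$ and $t_j$. The resulting infinite sequence converges to a zero of $\hat x$, that is, to $F$.

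The held signal $v_{\hat x}$, equal to $\mathbf K\hat x(t_j)$ on $[t_j,t_{j+1})$, is $O(T)$ uniformly on $\mathcal S$. By dominated convergence, it depends continuously on $\hat x$ as an element of $L^1(t_0,F)$. The map
\[
(\mathcal T\hat x)(t)=-\int_t^F\big(\mathbf A\hat x+\mathbf Bv_{\hat x}+\mathbf L\mathbf C\tilde x\big)(s)\,ds
\]
is therefore continuous. Its integrand is $\mathbf L+O(T)$, so it maps $\mathcal S$ into itself for small $T$. By Schauder's theorem, it has a fixed point. This is a closed-loop solution with infinitely many events in $[t_0,F)$. Solving \eqref{ode} backward on $[0,t_0]$ with $v=0$ gives the required initial condition. \qed

\end{document}
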